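# Last Iterate of Full-Matrix AdaGrad on Bounded Domains: The Rate $(d^2/N)^{1/3}$ Is Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Preobrazhenskaia et al. (2026) showed that the last iterate of tuned AdaGrad-Norm converges at the rate $N^{-1/4}$ on convex non-smooth problems. We determine how much is gained by using the full AdaGrad matrix instead. We consider deterministic minimization of a convex $G$-Lipschitz function over a set of diameter $R$ in $\mathbb R^d$, with initial accumulator $G^2I$ and a constant base stepsize $h$. With the best $h$, the worst-case last-iterate error is $GR\min\{1,(d^2/N)^{1/3}\}$, up to logarithmic factors. In fixed dimension the exponent thus improves to $1/3$, which neither scalar nor coordinate-wise AdaGrad attains for $d\ge2$. However, no choice of $h$ gives a dimension-free polynomial rate. The main construction is a constrained problem, with suitably chosen subgradients, on which the method starts at a minimizer and within $d^2$ steps climbs to error $Ghd$, up to logarithmic factors.

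## 1 Introduction

AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011) comes in scalar, coordinate-wise and full-matrix versions. Its classical guarantees concern averages of the iterates, although implementations usually return the final point. For the scalar version, AdaGrad-Norm, Preobrazhenskaia et al. (2026) proved that the final point has worst-case error of order $N^{-1/4}$ under the best tuning.

Can a richer preconditioner improve this exponent? Regret bounds suggest not, since on a Euclidean ball the full-matrix bound is never better than the scalar one (see Cutkosky, 2020). The last iterate behaves differently.

**Contributions.** We study full-matrix AdaGrad with the initial accumulator and the oracle model of Preobrazhenskaia et al., on domains of diameter at most $R$. For every $d$, $N$ and $h$, we show that its worst-case last-iterate error equals
$$\min\Big\{GR,\; Ghd+\frac{GR^3}{h^2N}\Big\}$$
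up to logarithmic factors (Theorems 4.1 and 4.3). The tuned rate is therefore $(d^2/N)^{1/3}$. Up to logarithms, it beats AdaGrad-Norm exactly when $d<N^{1/8}$, and it becomes vacuous at $d=\sqrt N$.

The hardest part is to show that the term $Ghd$ is necessary. With a constant scalar stepsize, the objective can rise only logarithmically in the number of steps. We show that the changing AdaGrad metric can make it rise polynomially.

**Structure of the paper.** Section 2 sets up the problem, Section 3 reviews earlier work, and Section 4 states the results. Section 5 lists open questions. Appendices A and B prove the upper and lower bounds.

## 2 Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$ and the Loewner order is $\preceq$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

**Problem setup.** We minimize $f$ over $X\subset\mathbb R^d$ and denote a minimizer by $x^*$.

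**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

**Assumption 2.2.** The set $X$ is nonempty, closed and convex, with diameter at most $R$.

Assumption 2.2 is customary for matrix preconditioners. It is stronger than the condition $\|x^1-x^*\|\le R$ that suffices for AdaGrad-Norm.

**Considered method.** Start from $x^1\in X$ and fix $h>0$. At step $k=1,\dots,N$, full-matrix AdaGrad receives an arbitrary $g^k\in\partial f(x^k)$ and computes
$$A_k=G^2I+\sum_{i=1}^k g^i(g^i)^\top,\qquad H_k=A_k^{1/2},\qquad x^{k+1}=\operatorname*{argmin}_{x\in X}\Big\{h\langle g^k,x\rangle+\tfrac12\|x-x^k\|_k^2\Big\},\tag{1}$$
where $\|x\|_k^2=\langle x,H_kx\rangle$. Let $\mathcal E(d,N,h)$ be the supremum of $f(x^{N+1})-f(x^*)$ over all problems satisfying Assumptions 2.1 and 2.2, all starting points and all choices of subgradients.

AdaGrad-Norm replaces $A_k$ by $(G^2+\sum_{i\le k}\|g^i\|^2)I$, and coordinate-wise AdaGrad replaces $A_k$ by its diagonal. For small $h$, the lower bound of Preobrazhenskaia et al. uses a dimension that grows with $N$. In fact, both methods meet the barrier $N^{-1/4}$ already in the plane.

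**Proposition 2.3.** For $d\ge2$ and all $N$ and $h$, AdaGrad-Norm and coordinate-wise AdaGrad have worst-case last-iterate error at least $GR/(10N^{1/4})$ under Assumptions 2.1 and 2.2.

*Proof.* Unused coordinates are fixed at zero. Following Preobrazhenskaia et al., take $f(x)=G|x|$ and $x^1=0$, with $g^k=0$ for $k<N$ and $g^N=-G$. On $X=[0,R]$, all three versions of AdaGrad have error
$$G\min\{R,h/\sqrt2\}.\tag{2}$$
This settles the case $h\ge R/(5N^{1/4})$.

Otherwise let $u=(1,1)/\sqrt2$, $u'=(1,-1)/\sqrt2$ and $\varepsilon=\min\{1/4,R/(24h\sqrt N)\}$. Take $X=[0,R]u$, $x^1=Ru$ and $f(x)=G\langle\varepsilon u+u'/2,x\rangle$. Both gradient coordinates exceed $G/6$ in absolute value, so $H_k\succeq(G\sqrt k/6)I$ in this plane for both methods. The iterate travels at most $12h\varepsilon\sqrt N\le R/2$, and the error is at least $\varepsilon GR/2\ge GR/(10N^{1/4})$. ∎

## 3 Related Works

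**Averaged-iterate guarantees.** For $d\le N$, the regret analysis of Duchi et al. (2011) gives error $O(GR\sqrt{d/N})$ for the averaged iterate of full-matrix AdaGrad.

**Last iterate of the subgradient method.** Shamir and Zhang (2013) bounded the last iterate by comparing suffix averages. Harvey et al. (2019) showed that the resulting logarithm is necessary, and Zamani and Glineur (2025) found the exact rate for constant stepsizes.

Dependence on the dimension was studied by Liu and Lu (2021) and settled by Beretta et al. (2026): the best constant stepsize gives error of order $GR\sqrt{\min\{d,\log N\}/N}$. Their example is the closest antecedent of ours. It also rises by order $d$ step lengths, but it needs exponentially many iterations in $d$. Ours needs $d^2$ iterations and relies on changes of the metric.

**Last iterate of AdaGrad.** Besides Preobrazhenskaia et al. (2026), Liu (2025) treats AdaGrad with an added linear decay of the stepsize. Ou and Wang (2026) rule out universal rates for scalar and coordinate-wise AdaGrad with fixed parameters and stochastic oracles. Besançon and Le (2026) prove convergence of the iterates, including for the full-matrix method, under smoothness assumptions. Proposition 2.3 uses a gradient component that inflates the accumulator without moving the iterate, an effect that Bojović et al. (2026) exploit for composite problems. We know of no earlier last-iterate rate for (1) on non-smooth problems.

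**Borrowed tools.** The upper bound uses the argument of Shamir and Zhang, the rescaling of slowly varying metrics (Combettes and Vũ, 2013), and determinant doubling (Abbasi-Yadkori et al., 2011). The lower bound reveals coordinates gradually, as resisting oracles do (Nemirovski and Yudin, 1983). It defines the objective by convex interpolation (see Taylor et al., 2017). Waiting at a minimizer with zero subgradients appears in Liu and Lu (2021) and in Preobrazhenskaia et al. (2026).

## 4 Main Results

**Key technical novelty.** Both bounds concern the size of $H_k$ in a specific direction. In the direction $x^k-x^*$, the full matrix accumulates only the numbers $\langle g^i,x^k-x^*\rangle^2$. Convexity bounds their sum through the regret, so the slowdown in Proposition 2.3 cannot occur. On the other hand, an adversary can move the iterate cheaply along a new direction and enlarge $H_k$ in that direction afterwards. The method is then slow to undo the move, and such moves accumulate.

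**Theorem 4.1.** For all $d,N\ge1$ and $h>0$,
$$\mathcal E(d,N,h)\le C\Big(Ghd\log^2(2N)+\frac{GR^3\log(2N)}{h^2N}\Big).$$

*Proof.* See Appendix A. ∎

**Corollary 4.2.** For $h=R/(dN)^{1/3}$, we have $\mathcal E(d,N,h)\le C\,GR\,(d^2/N)^{1/3}\log^2(2N)$.

Both terms of Theorem 4.1 are necessary, up to logarithms.

**Theorem 4.3.** For all $d,N\ge1$ and $h>0$,
$$\mathcal E(d,N,h)\ge c\min\Big\{GR,\frac{GR^3}{h^2N}\Big\},\tag{3}$$
$$\mathcal E(d,N,h)\ge\frac{c\,G\min\{hd,\;h\sqrt N,\;R\}}{\log^{138}(2d)}.\tag{4}$$
In the example for (4), the starting point is a minimizer.

*Proof.* See Appendix B. ∎

The power of the logarithm comes from generous parameter choices and has not been optimized.

**Corollary 4.4.** Let $\Psi=\min\{1,\,hd/R+R^2/(h^2N)\}$. Then
$$\frac{c\,GR\,\Psi}{\log^{138}(2d)}\le\mathcal E(d,N,h)\le C\,GR\,\Psi\log^2(2N).$$
Hence $\inf_h\mathcal E(d,N,h)$ equals $GR\min\{1,(d^2/N)^{1/3}\}$ up to the same factors. For $d=\lceil\sqrt N\rceil$, every $h$ has $\mathcal E(d,N,h)\ge c\,GR/\log^{138}(2N)$.

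*Proof.* The upper bound follows from Theorem 4.1 and $\mathcal E\le GR$. If $h\sqrt N\le R$, then (3) gives $\mathcal E\ge cGR$. Otherwise the term $h\sqrt N$ can be dropped from (4), and we take the larger of (3) and (4). Minimizing $\Psi$ over $h$ gives the remaining claims. ∎

## 5 Conclusion

On bounded domains, full-matrix preconditioning improves the last-iterate exponent of tuned AdaGrad from $1/4$ to $1/3$ and no further. The improvement costs a factor $d^{2/3}$, which is unavoidable up to logarithms.

Our construction uses constraints in an essential way, including linear equalities, and our upper bound uses the diameter. We therefore leave the unconstrained case open, along with the exact logarithmic factors and other initial accumulators.

## A Proof of Theorem 4.1

Replacing $f(x)$ by $f(hx)/(Gh)$ and $X$ by $X/h$, we assume $G=h=1$ in both appendices. Thus $R$ stands for $R/h$, and errors are measured in units of $Gh$.

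Write $v^k=x^{k+1}-x^k$. The optimality condition for (1) is
$$\langle g^k+H_kv^k,\,u-x^{k+1}\rangle\ge0\qquad(u\in X).\tag{5}$$
Since $H_k\succeq I$, it implies $\|v^k\|\le1$ and
$$2\langle g^k,x^k-u\rangle\le\|x^k-u\|_k^2-\|x^{k+1}-u\|_k^2+1.\tag{6}$$

### A.1 Proof Sketch

Put $\Delta_k=f(x^k)-f(x^*)$ and $\Phi=\max_{k\le N}\|x^k-x^*\|_k$. We cut the run into $O(d\log 2N)$ epochs with nearly constant metric. In each epoch the objective rises by $O(\log 2N)$ at most. This bounds first the errors and then the regret in terms of $\Phi$. Finally, the regret bounds $\Phi$ itself.

### A.2 Key Lemma

Let $\mu_k=\det H_k$. We have $A_k\preceq(1+\langle g^k,A_{k-1}^{-1}g^k\rangle)A_{k-1}$, and the scalar factor equals $\det A_k/\det A_{k-1}$. Operator monotonicity of the square root gives
$$H_{k-1}\preceq H_k\preceq(\mu_k/\mu_{k-1})H_{k-1}.\tag{7}$$
An *epoch* is a maximal interval of $\{1,\dots,N\}$ on which both $\lfloor\log_2\mu_k\rfloor$ and $\lfloor\log_2k\rfloor$ are constant. Since $1\le\mu_k\le(N+1)^{d/2}$, there are $E=O(d\log 2N)$ epochs. Put $\kappa=3+\log N$.

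**Lemma A.1.** Let $s\le t$ lie in one epoch and let $n=t-s+1$. For all $u\in X$,
$$f(x^{t+1})\le f(u)+\|x^s-u\|_s^2/n+\kappa.$$

*Proof.* Let $\omega_k=\mu_s/\mu_k\in(1/2,1]$. By (7), the matrices $\omega_kH_k$ are nonincreasing. Multiplying (6) by $\omega_k$ and summing gives, for $s\le j\le j'\le t$,
$$2\sum_{k=j}^{j'}\omega_k\big(f(x^k)-f(u)\big)+\omega_{j'}\|x^{j'+1}-u\|_{j'}^2\le\omega_j\|x^j-u\|_j^2+\sum_{k=j}^{j'}\omega_k.\tag{8}$$
Let $\bar f_j$ be the $\omega$-weighted average of $f(x^j),\dots,f(x^t)$. By (8), $\bar f_s\le f(u)+\|x^s-u\|_s^2/n+1/2$. Taking $u=x^j$ instead gives $\bar f_j\le f(x^j)+1/2$. Hence
$$\bar f_{j+1}-\bar f_j=\frac{\omega_j(\bar f_j-f(x^j))}{\omega_{j+1}+\dots+\omega_t}\le\frac1{t-j}.$$
Therefore $f(x^t)=\bar f_t\le\bar f_s+1+\log N$. Finally, $f(x^{t+1})\le f(x^t)+1$. ∎

### A.3 Technical Results

Put $\Lambda=R+8\Phi^2+2NE\kappa$.

**Lemma A.2.** For $k\le N+1$, we have $\Delta_k\le\Lambda/k$.

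*Proof.* Apply Lemma A.1 with $u=x^s+\tau(x^*-x^s)$, where $\tau=1-(s-1)^2/t^2\le2n/t$. This gives
$$t^2\Delta_{t+1}\le(s-1)^2\Delta_s+4n\Phi^2+t^2\kappa.$$
Summing over the epochs up to any step $t$, with the last epoch truncated, yields $\Delta_{t+1}\le4\Phi^2/t+E\kappa$. Also $\Delta_1\le R$. ∎

**Lemma A.3.** For $k\le N$ and $u\in\{x^*,x^k\}$, we have $\sum_{j\le k}\langle g^j,x^j-u\rangle\le C\Lambda\log(2N)$.

*Proof.* Truncate the epochs at $k$ and consider one of them, $[s,t]$, of length $n$. Put $y=x^s-u$, $z^j=x^j-x^s$ and $\lambda=\max_{s\le j\le t+1}\|z^j\|_s$. Since $H_s\preceq H_k$, we have $\|y\|_s\le2\Phi$. Summing (6) by parts gives
$$2\sum_{j=s}^t\langle g^j,x^j-u\rangle\le n+\sum_{j=s+1}^t\langle z^j,(H_j-H_{j-1})(2y+z^j)\rangle-\langle z^{t+1},H_t(2y+z^{t+1})\rangle.$$
By (7), $H_t\preceq2H_s$ and $0\preceq H_j-H_{j-1}\preceq2\log(\mu_j/\mu_{j-1})H_s$. So the right-hand side is at most $n+4\lambda(4\Phi+\lambda)$.

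Lemma A.1 on $[j,t]$ with $u=x^j$ gives $\Delta_j\ge\Delta_{t+1}-\kappa$. Hence (8) with $u=x^s$ yields
$$\lambda^2\le2n\beta,\qquad\beta=1+2(\Delta_s-\Delta_{t+1}+\kappa).$$
Over the epochs inside one range $[2^i,2^{i+1})$ we have $\sum n\le2^i$ and $\sum\beta\le2\Delta_{2^i}+3E\kappa\le4\Lambda/2^i$. By Cauchy–Schwarz, $\sum\lambda\le\sqrt{8\Lambda}$, and so $\sum\lambda^2\le8\Lambda$. Since $\Phi\le\sqrt\Lambda$ and $N\le\Lambda$, each of the $O(\log 2N)$ ranges contributes $O(\Lambda)$. ∎

### A.4 Proof of Theorem 4.1

Fix $k\le N$ and let $y=x^k-x^*$. Then $\langle g^j,y\rangle=\langle g^j,x^j-x^*\rangle-\langle g^j,x^j-x^k\rangle$. By convexity, the first inner product on the right is nonnegative and the second is at least $-\Delta_k$. Therefore
$$|\langle g^j,y\rangle|\le\langle g^j,x^j-x^*\rangle+\langle g^j,x^j-x^k\rangle+2\Delta_k.$$
Lemmas A.2 and A.3 give $\sum_{j\le k}|\langle g^j,y\rangle|\le C\Lambda\log(2N)$. Each summand is at most $R$, and $R\le\Lambda$, so
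$$\|y\|_k^4\le\|y\|^2\|H_ky\|^2\le R^2\Big(R^2+\sum_{j\le k}\langle g^j,y\rangle^2\Big)\le CR^3\Lambda\log(2N).$$
This bounds $\Phi^4$, so $\Lambda\le R+2NE\kappa+C\sqrt{R^3\Lambda\log(2N)}$. Using $R\le1+R^3$, we get $\Lambda\le C(NE\kappa+R^3\log(2N))$. Lemma A.2 with $k=N+1$ completes the proof. ∎

## B Proof of Theorem 4.3

### B.1 Proof Sketch

Bound (3) follows from a one-dimensional example. For (4), we first construct the vectors $g^k$ and the set $X$, and define $f$ at the end.

For the objective to rise, $g^k$ must have a large inner product with the displacement from every lower iterate. Such a subgradient pulls the iterate back, so we enlarge $H_k$ in its direction once the displacement has occurred.

The run has $m$ rounds of about $m$ steps. Each round uses polylogarithmically many new coordinates and gains an inverse polylogarithmic amount. Lemma B.2 constructs one round. Section B.4 combines the rounds so that their gains add up.

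### B.2 Technical Results

We start at $x^1=0$ and apply (1) with vectors $g^k$ of our choice. To *add a wall* is to impose on $X$ a closed convex constraint satisfied by all iterates so far. This does not change earlier steps.

A coordinate vector $e$ is *fresh* if $X+\mathbb Re=X$ and $e$ is orthogonal to all $g^i$ so far. Then $H_ke=e$, and by (5) all iterates so far are orthogonal to $e$.

Write $\|p\|_*^2=\langle p,H_k^{-1}p\rangle$, where $k$ is the current step. This dual norm is at most $\|p\|$ and is nonincreasing in $k$, so every bound on it persists. We use $|\langle p,v^k\rangle|\le\|p\|_*\|v^k\|_k$ throughout. The *length* of a set of steps is the sum of $\|v^k\|_k$ over it.

**Lemma B.1.**

(a) If $\Gamma\perp X$, then $\|v^k\|\le\|v^k\|_k\le\|g^k-\Gamma\|_*$.

(b) If $x^{k+1}\pm\epsilon e\in X$ for some $\epsilon>0$, then $\langle e,H_kv^k\rangle=-\langle e,g^k\rangle$.

(c) For $\gamma\in\mathbb R^k$, we have $\|H_k^{-1}\sum_i\gamma_ig^i\|\le\|\gamma\|$. If $A_ke=\sigma^2e+\sum_i\gamma_ig^i$ with $\sigma>0$, then $\|H_ke-\sigma e\|\le\|\gamma\|$.

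(d) If $u$ is fresh before step $k$ and $g^k=g-\frac34u$ with $g\perp u$, then $\|v^k-\frac35u\|\le\|g\|_*$.

*Proof.* Parts (a) and (b) follow from (5). Part (c) follows from $\sum_ig^i(g^i)^\top\preceq H_k^2$ and the identity $H_ke-\sigma e=(H_k+\sigma I)^{-1}(A_ke-\sigma^2e)$.

In (d), $A_ku=\frac{25}{16}u-\frac34g$. The same identity gives
$$g^k=-\tfrac35H_ku+g',\qquad g'=\big(I-\tfrac9{20}(H_k+\tfrac54I)^{-1}\big)g,$$
and $\|g'\|_*\le\|g\|_*$. Thus $x^{k+1}$ results from a step in the metric $H_k$, with vector $g'$, from the feasible point $x^k+\frac35u$. Apply (a) to that step. ∎

**Parameters.** All estimates below hold when the integer $m$ exceeds an absolute constant. Put
$$L=\lceil\log_2m\rceil,\quad F=L^{-50},\quad\theta=L^{-52},\quad M=L^{88},\quad P=L^{70},$$
$$D_j=2^jL^{40},\qquad\alpha_j=\theta/D_j,\qquad T_j=D_j^2/\theta\qquad(j\ge0).$$
Thus $\alpha_jT_j=D_j$ and $\alpha_j^2T_j=\theta$. Let $S$ be the first index with $T_S\ge m$, and write $n=T_S$, $D=D_S$, $\alpha=\alpha_S$. Then $2\le S\le L$, $m\le n<4m$ and $D=m^{1/2-o(1)}$.

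### B.3 Key Lemma

**Lemma B.2 (one round).** Let $V$ be spanned by coordinate vectors $u_1,\dots,u_M,z,e_1,\dots,e_S$. Suppose that at the current point $x^s$ all of them except $u_1$ are fresh, that $\langle u_1,x^s\rangle\in[\frac12,1]$, and that all earlier iterates are orthogonal to $V$. Let $W,\Gamma\perp V$ satisfy $\|W\|_*\le\alpha/L$, $\Gamma\perp X$ and $\|\Gamma\|\le F$.

Adding walls that involve only the coordinates of $V$, one can continue the run to a point $x^t$ using $g^k=W+\Gamma+p^k$, where $p^k\in V$ and $\|p^k\|\le\frac45$. Moreover, there are $p^t,q\in V$ and numbers $\phi_s,\dots,\phi_t$ such that:

1. $n\le t-s<2n$, and these steps have length at most $7D-1$.
2. For $s\le j,k\le t$,
$$\phi_k+\langle p^k,x^j-x^k\rangle\le\phi_j,\qquad|\phi_k|=O(F/L),\qquad\langle p^k,x^k\rangle\ge F/2.$$
3. At least $n/2$ of the steps have $p^k=p^t$, and $\|p^t\|=O(L^3\alpha)$.
4. $\langle q,x\rangle\le F$ on $X$, with equality at $x^t$. Also $\|q\|=8L^3\alpha$, and at the end $\|q\|_*\le\alpha/P^2$.

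*Proof.* There are stages $0,1,\dots,S$. Stage $j$ leads from $x^{s_j}$ to $x^{s_{j+1}}$, where $s_0=s$ and $s_{S+1}=t$.

**Stage 0.** This stage has $M-1$ steps. For $1\le i\le M$ put $y_i=x^{s+i-1}$ and $\zeta_i=\frac{2F}{i}(u_1+\dots+u_i)$. Let $p_0=-\alpha_0z$. At $y_i$, for $i<M$, use
$$p^k=p_0+\zeta_i-\tfrac34u_{i+1}.$$
By Lemma B.1(d), $\|y_{i+1}-y_i-\frac35u_{i+1}\|=O(F)$. Since $F\sqrt M=L^{-6}$, for $i'\le i$ we get
$$\langle\zeta_i,y_i-y_{i'}\rangle\ge(i-i')\Big(\frac{6F}{5i}-O\Big(\frac{F^2}{\sqrt i}\Big)\Big)\ge\frac{(i-i')F}{i}.\tag{9}$$
Together with $\langle\zeta_i,y_1\rangle\ge F/i$, this gives $\langle\zeta_i,y_i\rangle\ge F$.

After the step from $y_i$, add the wall $\langle\zeta_i-\frac34u_{i+1},x-y_i\rangle\le0$. The iterates up to $y_i$ satisfy it by the preceding inequalities. At $y_{i+1}$ its left side is $-\frac9{20}+O(F)$.

Put $q_0=\zeta_M$. Then $\|q_0\|=2L^{-94}\le\alpha_1/L$.

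**Stage $j\ge1$.** Assume inductively that
$$\|q_{j-1}\|_*\le\alpha_j/L,\qquad\langle q_{j-1},x^{s_j}\rangle\ge F.\tag{10}$$
Let $a=\alpha_j/L$ and $\nu_j=\lceil\sqrt{D_j}\rceil$. Add the wall $\langle e_j,x\rangle\le aT_j/8$. The stage has $T_j$ steps. An *ordinary* step uses
$$p_j=q_{j-1}-\alpha_jz-ae_j.$$
The first $\nu_j$ steps that start on the new wall are *kicks* and use $p_j+\frac34e_j$ instead.

By Lemma B.1(a), an ordinary step has length at most $2\alpha_j$ and a kick at most $1$. So the stage has length at most $3D_j$.

We have $A_kz=z+\sum_i\langle g^i,z\rangle g^i$ and $\sum_i\langle g^i,z\rangle^2\le M\alpha_0^2+S\theta\le\frac1{16}$. By Lemma B.1(b,c), every ordinary step satisfies
$$\langle z,v^k\rangle\ge\alpha_j-\tfrac14\|v^k\|\ge\alpha_j/2.\tag{11}$$

Next we track the coordinate $e_j$. Let $g=W+\Gamma+p_j$. After $n_1$ ordinary steps and $n_2$ kicks in this stage,
$$A_ke_j=\sigma^2e_j+\big((\tfrac34-a)n_2-an_1\big)g,\qquad\sigma^2=1+\tfrac34(\tfrac34-a)n_2.$$
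Suppose $n_2\le an_1$. Then the coefficient of $g$ has absolute value at most $an_1$. Spreading it equally over the $n_1$ ordinary steps, Lemma B.1(c) gives
$$\|H_ke_j-\sigma e_j\|\le a\sqrt{T_j}\le1.\tag{12}$$
By Lemma B.1(b), an ordinary step that does not end on the wall then satisfies
$$|\sigma\langle e_j,v^k\rangle-a|\le2a\alpha_j\sqrt{T_j}\le a/2.\tag{13}$$

Before the first kick, $\sigma=1$. By (13), the wall is first reached after at least $T_j/16$ and at most $T_j/4+1$ steps. From then on $n_2\le\nu_j\le aT_j/16\le an_1$, so (12) and (13) hold throughout the stage.

A kick moves the iterate at most $1$ away from the wall. By (13), it returns within $2\sqrt{1+\nu_j}/a+1$ steps. All kicks and returns therefore take $O(\nu_j^{3/2}/a)=O(LD_j^{-1/4}T_j)$ steps and finish in the first half of the stage. Afterwards (13) keeps the iterate on the wall.

Put $q_j=8L^3\alpha_je_j$. The wall reads $\langle q_j,x\rangle\le F$, with equality at $x^{s_{j+1}}$. At the end of the stage $\sigma^2\ge\nu_j/2$, and (12) gives $\|e_j\|_*^2\le2/\sigma$. Hence
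$$\|q_j\|_*=O(L^3D_j^{-1/8})\,\alpha_j\le\alpha_{j+1}/L,$$
which proves (10) for $j+1$. For $j=S$ the same estimate gives $\|q_S\|_*\le\alpha/P^2$, because $D=m^{1/2-o(1)}$.

Take $q=q_S$ and $p^t=p_S$. There are at most $M+\frac43n$ steps, of total length at most $M+6D$. Claims 1, 3 and 4 follow, as does the bound on $\|p^k\|$.

**A monotonicity property.** Let $i\ge1$ and $\xi=\tau z+\xi'$, where $\tau>0$ and $\|\xi'\|_*\le\tau/8$ during stage $i$. Then
$$\langle\xi,x^{s_i}\rangle\le\langle\xi,x^k\rangle\le\langle\xi,x^{s_{i+1}}\rangle\qquad(s_i\le k\le s_{i+1}).\tag{14}$$
Indeed, by (11) an ordinary step increases $\langle\xi,x\rangle$ by at least $\tau\alpha_i/4$, while a kick decreases it by at most $2\tau$. Any initial or final segment of the stage that contains a kick also contains at least $T_i/16$ ordinary steps, and $D_i/64\ge2\nu_i$.

**Claim 2.** Let $\psi_0(x)=\langle p_0,x\rangle$. For $j\ge1$, let $\psi_j$ be the affine function with gradient $p_j$ that agrees with $\psi_{j-1}$ at $x^{s_j}$. Set $\phi_k=\psi_j(x^k)$ for $s_j\le k\le s_{j+1}$.

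For a step $k$ of stage $j$, the vector $p^k-p_j$ is zero or an outer normal of a wall through $x^k$. Hence $\phi_k+\langle p^k,x-x^k\rangle\le\psi_j(x)$ on $X$, and the same holds for $k=t$, $j=S$. For the first inequality of Claim 2, it therefore suffices to prove $\psi_j(x^k)\le\phi_k$ for all $j$ and $k$.

*Later iterates.* For $i>j$, (10) shows that $p_i-p_j$ satisfies the hypothesis of (14) in stage $i$, with $\tau=\alpha_j-\alpha_i$. The difference $\phi_k-\psi_j(x^k)$ vanishes at $k=s_{j+1}$, so it stays nonnegative afterwards.

*Earlier iterates.* Let $k<s_j$, and let $i(l)$ be the stage of step $l$. Since $e_j$ is fresh before stage $j$,
$$\phi_k-\psi_j(x^k)=\langle q_{j-1},x^{s_j}-x^k\rangle+\sum_{l=k}^{s_j-1}\langle-\alpha_jz-p_{i(l)},v^l\rangle.$$
By (14) with $\tau=\alpha_i-\alpha_j$, each stage $i\ge1$ contributes a nonnegative amount to the sum. If $k\ge s_1$, the first term is nonnegative because $x^{s_j}$ lies on the wall of stage $j-1$.

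If $k<s_1$, the first term is at least $(s_1-k)F/M$. This is (9) when $j=1$, and the term equals $F$ when $j\ge2$. Stage 0 contributes at least $-O(\alpha_0F)(s_1-k)$ to the sum. Since $\alpha_0M=L^{-4}$, the total is nonnegative.

*Remaining estimates.* In stage 0 we have $|\langle z,x^k\rangle|=O(MF)\le D_0$. Thus $|\phi_k|\le\theta$ and $\langle p^k,x^k\rangle\ge F-\theta$ there.

In stage $j\ge1$, the function $\langle p_j,x\rangle$ changes by at most $2\alpha_j\cdot3D_j=6\theta$. Hence $|\phi_k|=O(S\theta)=O(F/L)$. Finally, $|\langle z,x^{s_j}\rangle|\le4D_j$, so (10) gives $\langle p^k,x^k\rangle\ge\langle p_j,x^k\rangle\ge F-10\theta\ge F/2$. ∎

### B.4 Combining the Rounds

**Proposition B.3.** For all large $m$, there is a convex $1$-Lipschitz problem of dimension at most $2mL^{88}$ and diameter $O(mL^9)$ with the following property. Started at a minimizer and given suitable subgradients, method (1) with $G=h=1$ reaches error at least $mL^{-50}/5$ within $9m^2$ steps. Zero is a subgradient at the starting point.

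*Proof.* **Construction.** Group the rounds $r=1,\dots,m$ into blocks of $P$, so that round $r$ lies in block $B(r)=\lceil r/P\rceil$. Give each round its own copy $V_r$ of $V$, and let $u^{(r)}$ be its copy of $u_1$. Give each block $B$ two further coordinate vectors $\ell_B$ and $o_B$. Initially, $X$ is the subspace orthogonal to all $o_B$.

Round 0 is the single step $g^1=-\frac34u^{(1)}$. Round $r\ge1$ applies Lemma B.2 in $V_r$, producing indices $s(r),t(r)$ and a vector $q^{(r)}$. To define its inputs, put
$$\bar a=\frac{\alpha}{3L},\qquad b=\frac{F}{\bar an}=3L^3\alpha,\qquad\pi(\tau)=\min\{1,\max\{0,\tau\}\}.$$
Let $\chi_r=1$ for odd $r$ and $\chi_r=0$ for even $r$, and set
$$w_r=b\sum_{B\ge1}\pi(r/P-B)\,\ell_B,\qquad Q_r=\sum_{\max\{1,r-2P\}\le i<r}q^{(i)},$$
$$W_r=w_r+Q_r-\chi_r\bar a\,\ell_{B(r)},\qquad\Gamma_r=\chi_rF\,o_{B(r)}.$$
The vector $Q_r$ will account for the gains of the last $2P$ rounds, and $w_r$ for the older ones.

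After applying the lemma, add the walls
$$\|x_{V_r}\|\le8D,\qquad\langle p^k,x-x^k\rangle\le F/20\quad(s(r)\le k\le t(r)),\tag{15}$$
where $x_{V_r}$ is the projection onto $V_r$. Claims 1 and 2 show that these are admissible.

For $r<m$, end the round with the step $g^{t(r)}=W_r+\Gamma_r+p^{t(r)}-\frac34u^{(r+1)}$. By Lemma B.1(d), the new coordinate becomes $\frac35+O(F)$, as the next round requires. After this step, and also after round 0, add the wall $\langle u^{(r+1)},x\rangle\ge0$.

The run stops at $x^{t(m)}$, where we put $g^{t(m)}=W_m+\Gamma_m+p^{t(m)}$. Each round has at most $2n$ steps and length at most $7D$. At the end of block $B$, add the wall $|\langle\ell_B,x\rangle|\le7PD$.

**Step 1: Lemma B.2 applies.** We need $\|W_r\|_*\le\alpha/L$ at the start of round $r$. Claim 4 gives $\|Q_r\|_*\le2\alpha/P$, so it suffices to show
$$\|w_r\|_*=O(\alpha/L^2).\tag{16}$$
Put $w_\rho=0$ for $\rho\le0$. The changes of the coefficients $\pi(\rho/P-B)$ between $\rho$ and $\rho'$ are each at most $1$ and sum to at most $|\rho-\rho'|/P$. Therefore
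$$\|w_\rho-w_{\rho'}\|\le b\sqrt{|\rho-\rho'|/P}.\tag{17}$$

In an even round $2\le\rho<r$, the vector $\tilde g_\rho=w_\rho+Q_\rho+p^{t(\rho)}$ was used at least $n/2$ times. Put $\tilde g_\rho=0$ for $\rho\le0$. Let $\bar w_J$ and $\bar g_J$ be the averages of $w_\rho$ and $\tilde g_\rho$ over the $J$ largest even integers below $r$. For $J\ge\sqrt P$ and the current matrix $H$,
$$\|H^{-1}\bar g_J\|\le\sqrt{2/(nJ)},\qquad\|\bar g_J-\bar w_J\|_*=O(bP^{-1/4}).\tag{18}$$
The first bound is Lemma B.1(c). The second holds because $\|Q_\rho\|_*\le2\alpha/P$ and the vectors $p^{t(\rho)}$ are mutually orthogonal, with norms $O(b)$.

Let $J_i=2^i\sqrt P$, so that $J_L\ge m$, and write
$$w_r=(w_r-\bar w_{J_0})+\sum_{i=0}^{L-1}(\bar w_{J_i}-\bar w_{J_{i+1}})+\bar w_{J_L}.$$
By (17), the first term has norm $O(bP^{-1/4})$. Each other term $y$ has $\|y\|=O(b\sqrt{J/P})$ for the corresponding $J=J_i$. By (18), $y=y'+y''$ with $\|H^{-1}y'\|=O((nJ)^{-1/2})$ and $\|y''\|_*=O(bP^{-1/4})$. Hence
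$$\|y\|_*^2\le\|y\|\,\|H^{-1}y'\|+\|y\|_*\|y''\|_*\le O\big(b/\sqrt{nP}\big)+O(bP^{-1/4})\|y\|_*.$$
Since $b/\sqrt{nP}=3\alpha^2/L^6$, each of the $L+2$ terms has dual norm $O(\alpha/L^3)$. This proves (16).

Also $\|W_r\|=O(L^3\alpha\sqrt m)=O(L^3\sqrt\theta)$. Consequently $\|g^k\|\le1$ for all $k$.

**Step 2: motion along $\ell_B$.** Let $k$ be a step of round $\rho$ in block $B$. The vector $\ell_B+(\bar a/F)o_B$ is orthogonal to $g^1,\dots,g^k$, so $H_k$ fixes it. Since $v^k\perp o_B$, Lemma B.1(b) gives
$$\langle\ell_B,v^k\rangle=\chi_\rho\bar a+(\bar a/F)\langle o_B,H_kv^k\rangle.$$
Moreover, $\|o_B\|_k\le\langle o_B,A_ko_B\rangle^{1/4}\le(1+2Pn)^{1/4}$. For any $n'$ steps of round $\rho$, we obtain
$$b\sum_k\langle\ell_B,v^k\rangle\ge\frac{\chi_\rho Fn'}{n}-\frac{7D(1+2Pn)^{1/4}}{n}\ge\frac{\chi_\rho Fn'}{n}-\theta.\tag{19}$$

**Step 3: convex interpolation.** Put $f_1=0$. For $s(r)\le k\le t(r)$ put
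$$f_k=rF/4+\langle W_r,x^k-x^{s(r)}\rangle+\phi_k=rF/4+O(F/L).$$
We claim that
$$f_k+\langle g^k,x^j-x^k\rangle\le f_j\quad\text{for all }j,k.\tag{20}$$
Within one round, this is Claim 2. Otherwise let $k$ lie in round $r$ and $j$ in round $r'$, and put $\delta=|r-r'|\ge1$. The vector $\Gamma_r$ contributes nothing to (20).

*Suppose $r'>r$.* The walls (15) and $\langle u^{(r+1)},x\rangle\ge0$, together with $\|W_r\|_*\le\alpha$, give
$$\langle g^k,x^j-x^k\rangle\le F/20+7\theta(\delta+1)\le f_j-f_k.$$

*Suppose $r'<r$.* We estimate the parts of $\langle g^k,x^k-x^j\rangle$ separately. A component along $u^{(r+1)}$ contributes zero. The vector $p^k$ contributes at least $F/2$, since $x^j\perp V_r$. The vector $-\chi_r\bar a\ell_{B(r)}$ contributes at least $-O(\delta\theta)$.

For each summand of $Q_r$, Claim 4 gives $\langle q^{(i)},x^k\rangle\ge F-7\theta(2P+1)/P^2$. Also $\langle q^{(i)},x^j\rangle\le F$, and this value is zero if $i>r'$. So $Q_r$ contributes at least $F\min\{\delta-1,2P\}-O(\theta)$.

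For $w_r$, we sum over the steps from $x^j$ to $x^k$. Round 0 contributes zero. For a round $\rho\in[r',r]$ in block $B$, write
$$w_r=w_{r^*}+b\,\pi(r/P-B)\ell_B+w',\qquad r^*=\min\{r,BP\}.$$
The vector $w'$ involves only coordinates that are still fresh in round $\rho$, so it contributes zero.

Let $i=\rho-(B-1)P\in[1,P]$. The sequence $w$ is affine in its index on $[(B-1)P,BP]$, so $w_{r^*}=w_\rho+\frac{r^*-\rho}{i}(w_\rho-w_{\rho-i})$. By (16), during round $\rho$,
$$\|w_{r^*}\|_*\le\alpha\big(1+\min\{\delta,P\}/i\big).$$
The rounds in question meet at most $\delta/P+2$ blocks, and each round has length at most $7D$. Summing the harmonic series in each block, the vectors $w_{r^*}$ contribute at least $-O(\delta\theta\log P)$ in total.

By (19), the $\ell_B$ term contributes at least $-\theta$ in every round. It contributes at least $F-\theta$ in every odd round with $r'<\rho\le r-2P$, since such a round is traversed completely and has $\pi(r/P-B)=1$. There are at least $\frac12\max\{0,\delta-1-2P\}$ such rounds.

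Adding these estimates gives
$$\langle g^k,x^k-x^j\rangle\ge F\Big(\tfrac12+\min\{\delta-1,2P\}+\tfrac12\max\{0,\delta-1-2P\}\Big)-O(\delta\theta\log P).$$
The bracket is at least $\delta/2$, and $\theta\log P=o(F)$. So the right side exceeds $f_k-f_j=\delta F/4+O(F/L)$. This proves (20).

**Step 4: the problem.** Define
$$f(x)=\max\Big\{0,\ \max_k\big(f_k+\langle g^k,x-x^k\rangle\big)\Big\}.$$
This function is convex and $1$-Lipschitz. By (20) and $f_k\ge0$, we have $f(x^k)=f_k$ and $g^k\in\partial f(x^k)$. The point $x^1$ minimizes $f$ on the whole space, and $f(x^{t(m)})\ge mF/5$.

The dimension is $m(M+S+1)+2\lceil m/P\rceil\le2mL^{88}$. There are at most $1+2nm\le9m^2$ steps. On the final set $X$, the walls give $\|x\|^2=O(mPD^2)=O(m^2L^{18})$. ∎

### B.5 Proof of Theorem 4.3

Any example can be embedded in a larger dimension by fixing the extra coordinates at zero.

**Bound (3).** For $R<8$, use (2). For $R\ge8$, let $\varepsilon=\min\{1,R^2/(32N)\}$ and take
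$$X=[0,R],\qquad x^1=R,\qquad f(x)=\max\{\varepsilon x,\;x-(1-\varepsilon)R/2\}.$$
We claim that $x^{N+1}\ge R/4$. This is clear if the iterates stay above $R/2$. Otherwise, suppose they first enter $[0,R/2]$ after $\tau$ steps. These steps have slope $1$ and cover a distance of at most $2\sqrt\tau$, so $H_\tau\ge\sqrt\tau\ge R/4$.

The entry point is at least $R/2-1\ge3R/8$. The remaining steps use slope $\varepsilon$ and cover at most $4\varepsilon N/R\le R/8$. This proves the claim. The error is thus at least $\varepsilon R/4\ge c\min\{R,R^3/N\}$.

**Bound (4).** Let $K=\min\{d,\sqrt N,R\}$. If $K$ is below an absolute constant, use (2). Otherwise take the largest $m$ with $2m\lceil\log_2m\rceil^{88}\le K$, so that $m\ge cK/\log^{88}K$.

The problem of Proposition B.3 then has dimension at most $d$ and diameter at most $R$, and its run takes at most $N$ steps. Return zero subgradients at $x^1$ until exactly that many steps remain. This changes neither the iterate nor the accumulator. The final error is at least
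$$mL^{-50}/5\ge cK/\log^{138}(2d).$$

**Final bound.** Replacing $R$ by $R/h$ and multiplying the errors by $Gh$ gives (3) and (4). ∎
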